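\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\bH}{\mathbf H}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{KNG by Rejection Sampling:\\ An Elementary Proof of the $K$-Norm Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the utility theorem of Reimherr and Awan for the \emph{$K$-Norm Gradient} mechanism (KNG), which says that the privacy noise, multiplied by the sample size, converges to a $K$-norm distribution. We draw the rescaled noise and its limit by rejection sampling from the same proposals. The limiting sampler inspects only finitely many proposals, so the two samplers eventually return the same point. This replaces the analysis of the normalizing constant, the dominated convergence theorem, and Scheff\'e's theorem. The printed statement of the theorem omits two conditions on which its proof relies, and we show by example that it is false without either. We state these conditions in a form that is also necessary, so our proof covers every case in which the printed hypotheses and conclusion both hold.
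\end{abstract}

\section{Introduction}\label{s:intro}

Statistical summaries of personal data can reveal a great deal about the individuals behind them. \emph{Differential Privacy} (DP) \citep{Dwork2006} limits such disclosures by randomizing the summary, and one hopes that the added noise is small next to the sampling error. The \emph{exponential mechanism} \citep{McSherry2007} applies to almost any estimator that minimizes an objective, but for smooth, strongly convex objectives its noise is of order $n^{-1/2}$, the same as the sampling error \citep{Awan2019}.

\citet{Reimherr2019} introduced the \emph{$K$-Norm Gradient} mechanism, or KNG, to remove this loss. Given an objective $\ell_n$ with minimizer $\hat\theta$, KNG releases a point $\tilde\theta$ whose log-density is penalized by $\norm{\nabla\ell_n(\theta)}_K$. Their main result (Theorem 3.2 there) is that $Z_n=n(\tilde\theta-\hat\theta)$ converges to the noise distribution of a $K$-norm mechanism \citep{Hardt2010}. In particular, the noise is of order $n^{-1}$.

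Their proof is an instance of Laplace's method, patterned on that of \citet{Awan2019}. It starts from two pointwise facts: the gradient is nearly linear close to $\hat\theta$, and it grows at least linearly everywhere. It then writes the normalizing constant as an integral, finds its limit by dominated convergence, deduces that the densities converge, and passes to distributions by Scheff\'e's theorem. This is the simplest proof we know of, and \citet{Seeman2022} follow it in their extension to partially private data. In related work, \citet{Asi2020} give a heuristic analysis of a similar mechanism for robust regression, and \citet{DeBortoli2021} develop quantitative Laplace asymptotics for norm-like potentials.

We keep the two pointwise facts and replace the rest by one observation. Throw random points under a curve that lies above all of the unnormalized densities. The first point to land under the $n$th density is a draw of $Z_n$, and the first to land under the limiting density is a draw of the limit $Z$. Only finitely many points are thrown before $Z$ is found, and the verdict on each of them stops changing as $n$ grows. Hence
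\[
Z_n=Z\quad\text{for all large } n.
\]
The original proof is already short, and what we save is machinery: no limit is exchanged with an integral, and convergence in total variation is obtained without considering the normalizing constant. A general base measure, which the original proof sets aside, needs no extra work.

The device itself is not new. Running rejection samplers on shared proposals is known as \emph{correlated sampling}, and is due to \citet{Broder1997}, \citet{Kleinberg2002}, and \citet{Holenstein2007}; see \citet{Bavarian2020}. \citet{Thorisson1995} showed that convergent densities always admit a coupling with eventual equality. We do not use that theorem, but build the coupling directly and read convergence off it. \citet[Section 5.2]{AwanRao2023} use strong convexity to obtain a rejection envelope for KNG, in order to implement the mechanism. Our contribution is to use such a sampler as the proof of the limit theorem.

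One caveat is needed: read literally, the printed theorem is false. It constrains the limit of the Hessian only at the point $\hat\theta$, which does not control the Taylor remainder that the proof discards. It also bounds the sensitivity from below, where the proof uses a bound from above. We therefore add two conditions. Both follow from the printed conclusion, so they exclude no case in which it is true, and both hold automatically for smooth empirical risks with bounded data and bounded sensitivity.

Section \ref{s:back} recalls KNG and rejection sampling. Section \ref{s:main} states the theorem and discusses the two conditions. Section \ref{s:ex} treats linear regression and gives the counterexamples, and Section \ref{s:con} concludes. The proofs of the results in Section \ref{s:main} follow the references.

\section{Privacy and Sampling Background}\label{s:back}

Two databases $D,D'$ with $n$ records are \emph{adjacent} if they differ in one record. A family of distributions $\{\mu_D\}$ is \emph{$\ep$-DP} if $\mu_D(B)\le e^{\ep}\mu_{D'}(B)$ for every measurable set $B$ and every adjacent pair \citep{Dwork2006}. Throughout, $\Theta\subset\RR^d$ is convex, $\nu$ is a $\sigma$-finite measure on $\Theta$, and $\norm{\cdot}_K$ is a norm on $\RR^d$. We fix $\kappa$ such that $\norm{\cdot}_2\le\kappa\norm{\cdot}_K$.

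\begin{defn}[KNG: \citealp{Reimherr2019}]\label{def:kng}
Let the objectives $\ell_n(\cdot\,;D)$ be differentiable $\nu$-almost everywhere, and let the \emph{sensitivity} $\Delta:\Theta\to(0,\infty)$ satisfy $\norm{\nabla\ell_n(\theta;D)-\nabla\ell_n(\theta;D')}_K\le\Delta(\theta)$ for adjacent $D,D'$ and $\nu$-almost all $\theta$. KNG releases a draw $\tilde\theta$ from the $\nu$-density proportional to
\begin{equation}\label{eq:kng}
\exp\left\{\frac{-\ep}{2\Delta(\theta)}\norm{\nabla\ell_n(\theta;D)}_K\right\},
\end{equation}
which is assumed to be integrable.
\end{defn}

Changing one record changes both \eqref{eq:kng} and its integral by a factor of at most $e^{\ep/2}$, so KNG is $\ep$-DP. For utility, our only tool is the following.

\begin{prop}[Rejection Sampling: \citealp{vonNeumann1951}]\label{prop:rej}
Let $0\le q\le h$ almost everywhere on $\RR^d$, with $\int q>0$ and $\int h<\infty$. Let $(W_k,U_k)$, $k\ge1$, be independent uniform points of $\{(w,u):0<u<h(w)\}$. Then $\tau=\min\{k:U_k<q(W_k)\}$ is almost surely finite, and $W_\tau$ has density proportional to $q$.
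\end{prop}
\begin{proof}
With $p=\int q/\int h$, we have $\PP(\tau=k,\,W_k\in B)=(1-p)^{k-1}\int_Bq/\int h$. Sum over $k$.
\end{proof}

\section{The K-Norm Limit of KNG}\label{s:main}

Fix a sequence of databases, and write $\ell_n$, $\bH_n$, and $\hat\theta=\hat\theta_n$ for the objective, its Hessian, and its minimizer. Let $\tilde\theta$ be the output of KNG. From now on, densities and ``almost everywhere'' refer to Lebesgue measure. We write $f_n$ for the density of $Z_n=n(\tilde\theta-\hat\theta)$ obtained from \eqref{eq:kng}, taken to be zero where that formula is undefined.

Assumptions 1--4 below are the hypotheses of \citet[Theorem 3.2]{Reimherr2019}, except that we do not need their uniform lower bound on $\Delta$. Conditions (A) and (B) are the two additions.

\begin{thm}[Utility of KNG]\label{thm:main}
Assume that
\begin{enumerate}
\item each $\ell_n$ is convex and almost everywhere twice differentiable, and the eigenvalues of $n^{-1}\bH_n$ are at least $\alpha$, for some $\alpha>0$ not depending on $n$;
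\item $\hat\theta\to\theta^*$ and $n^{-1}\bH_n(\hat\theta)\to\Sigma^{-1}$, with $\Sigma$ positive definite;
\item $\Delta$ is continuous and does not depend on $n$;
\item $\nu$ has a bounded density $g$, differentiable on $\Theta$ and positive in a neighborhood of $\theta^*$.\footnote{We set $g=0$ off $\Theta$, so $\theta^*$ is an interior point and $\nabla\ell_n(\hat\theta)=0$ for large $n$, as in the original proof.}
\end{enumerate}
Suppose also that
\begin{enumerate}
\item[\textup{(A)}] $\norm{\nabla\ell_n(\hat\theta+z/n)}_K\to\norm{\Sigma^{-1}z}_K$ for almost every $z$;
\item[\textup{(B)}] $\PP(\Delta(\tilde\theta)\le M)\to1$ for some constant $M$.
\end{enumerate}
Then $Z_n$ converges in total variation to a vector $Z$ with the $K$-norm density
\[
f(z)\propto\exp\left\{\frac{-\ep}{2\Delta(\theta^*)}\norm{\Sigma^{-1}z}_K\right\},
\]
and $f_n(z)\to f(z)$ at every $z$ for which the limit in \textup{(A)} holds. If $\Delta$ is bounded, these vectors can be constructed so that, almost surely, $Z_n=Z$ for all large $n$.
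\end{thm}

The last sentence of the theorem is what we prove first, and the rest follows from it. It says that, from some random sample size onward, KNG releases exactly $\hat\theta+Z/n$, which is the output of a $K$-norm mechanism. The proof is in Section \ref{s:proofs}.

\subsection{The Two Conditions}

Condition (A) is a weak form of the Taylor expansion asserted in the original proof, and (B) is a weak form of the upper bound on $\Delta$ used there. Both are easy to check.

\begin{prop}[Sufficient Conditions]\label{prop:suff}
Under Assumptions 1--4:
\begin{enumerate}
\item[\textup{(i)}] the limit in \textup{(A)} holds for every $z$ if the $\ell_n$ are twice continuously differentiable on a common neighborhood of $\theta^*$ and the functions $n^{-1}\bH_n$ are equicontinuous at $\theta^*$;
\item[\textup{(ii)}] given \textup{(A)}, condition \textup{(B)} holds if $\Delta$ is bounded, or if $\nu$ is finite and $\Delta(\theta)\le C(1+\norm{\theta}_2)$ for some $C$.
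\end{enumerate}
\end{prop}

For instance, (i) applies to any empirical risk $\sum_i\rho(\theta;x_i)$ for which the records lie in a compact set and $\nabla^2_\theta\rho$ is jointly continuous.

The conclusion reached by \citet{Reimherr2019} is that $f_n(z)\to f(z)$ for each $z$, from which they deduce convergence in distribution. The next result shows that this pointwise conclusion forces both conditions. In this sense Theorem \ref{thm:main} is their theorem at full strength.

\begin{prop}[Necessity]\label{prop:nec}
Under Assumptions 1--4, if $f_n(z)\to f(z)$ at $z=0$ and at almost every $z$, then \textup{(A)} and \textup{(B)} hold.
\end{prop}

\begin{remark}
For random data, Theorem \ref{thm:main} is applied conditionally on the databases. Suppose the limits in Assumption 2, in (A) for each $z$, and in (B) hold only in probability. Then every subsequence has a further subsequence along which they hold almost surely (for almost every $z$, by Fubini's theorem). So the conditional total variation distance tends to zero in probability.
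\end{remark}

\section{Examples}\label{s:ex}

\subsection{Linear Regression}

Let $\ell_n(\theta)=\sum_i(y_i-x_i^\top\theta)^2$ with $|y_i|\le1$ and $\norm{x_i}_\infty\le1$, and use the $\ell_\infty$ norm. Suppose that $\hat\theta\to\theta^*$, that $2n^{-1}\sum_ix_ix_i^\top$ has a positive definite limit $\Sigma^{-1}$, and that $\nu$ satisfies Assumption 4. Assumption 1 then holds for large $n$, and (A) holds because the Hessian is constant in $\theta$. On $\Theta=\{\norm{\theta}_1\le R\}$ we may take $\Delta=4(1+R)$. On $\Theta=\RR^d$ we may take $\Delta(\theta)=4(1+\norm{\theta}_1)$ with a finite base measure. Proposition \ref{prop:suff} gives (B) in both cases, so the theorem applies. The second version is suggested by \citet[Remark 4.2]{Reimherr2019}, but its sensitivity is unbounded and their domination argument does not cover it.

\subsection{Penalized Mean Estimation}

Here we show that (A) cannot be omitted. Let $\Theta=\RR$ with Lebesgue measure and the absolute value as norm, let $x_i\in[0,1]$, and set
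\[
\ell_n(\theta;D)=\frac12\sum_{i=1}^n(\theta-x_i)^2+\frac{n^3\theta^4}{4},
\]
which has sensitivity $\Delta=1$. For the all-zero databases, $\hat\theta=0$ and $n^{-1}\bH_n(\theta)=1+3n^2\theta^2$, so all of the printed hypotheses hold with $\Sigma=1$, as does (B). However, $\ell_n'(z/n)=z+z^3$. Thus $f_n(z)\propto\exp\{-\ep|z+z^3|/2\}$ for every $n$, which is not the Laplace density $f$.

The same failure occurs with a loss that does not depend on $n$. Take $\rho(\theta;x)=\theta^2/2+\max\{|\theta|-x,0\}$ and $x_i=i/n$. Again $\Delta=1$, $\hat\theta=0$, and $\Sigma=1$, but $\ell_n'(z/n)$ equals $z$ on $(0,1)$ and $z+1$ on $(1,2)$. So $\PP(1<Z_n<2)/\PP(0<Z_n<1)=e^{-\ep}$ for every $n$, whereas this ratio is $e^{-\ep/2}$ under $f$.

\subsection{Rapidly Growing Sensitivity}

Nor can (B) be omitted. Let $\Theta=\RR$, $g(\theta)=(1+\theta^2)^{-1}$, $x_i\in[0,1]$, and
\[
\ell_n(\theta;D)=\sum_{i=1}^n\left\{\frac{\theta^2}{2}+x_i(\theta+e^\theta)\right\},
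\]
which has sensitivity $\Delta(\theta)=1+e^\theta\ge1$. For the all-zero databases $\ell_n(\theta)=n\theta^2/2$, so the printed hypotheses and (A) hold. The weight \eqref{eq:kng} is $\exp\{-\ep n|\theta|/(2+2e^\theta)\}$. For fixed $t$, its $\nu$-integral over $(-\infty,t]$ is at most $4(1+e^t)/(\ep n)$. On $[\sqrt{6n},\infty)$ we have $e^\theta\ge\theta^3/6\ge n\theta$, so the weight is at least $e^{-\ep/2}$ on a set whose $\nu$-measure is of order $n^{-1/2}$. Hence $\PP(\tilde\theta\le t)\to0$ for every $t$, and KNG is not even consistent.

\section{Conclusions}\label{s:con}

We have shown that the $K$-norm limit of KNG comes down to the fact that a rejection sampler makes finitely many comparisons, and we have identified exactly when the printed conclusion holds. The proof uses convexity only to get linear growth of $\norm{\nabla\ell_n}_K$ away from $\hat\theta$. It therefore applies unchanged to estimating equations that are not gradients, provided they have this growth and satisfy (A) and (B). Like the original, it does not cover quantile regression, where the gradient is a bounded step function.

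\section{Proofs}\label{s:proofs}

Take $n$ large enough that $\nabla\ell_n(\hat\theta)=0$, and write $\theta=\hat\theta+z/n$. The densities $f_n$ and $f$ are proportional to
\[
q_n(z)=g(\theta)\exp\left\{\frac{-\ep\norm{\nabla\ell_n(\theta)}_K}{2\Delta(\theta)}\right\}
\qquad\text{and}\qquad
q(z)=g(\theta^*)\exp\left\{\frac{-\ep\norm{\Sigma^{-1}z}_K}{2\Delta(\theta^*)}\right\}.
\]
Since $g$ and $\Delta$ are continuous and positive at $\theta^*$, the limit in (A) holds at $z$ if and only if $q_n(z)\to q(z)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\Delta\le M$ wherever $g>0$. By strong convexity,\footnote{Assumption 1 gives the first inequality in \eqref{eq:growth} even though the Hessian exists only almost everywhere. The right derivative of $t\mapsto n\ell_n(\hat\theta+tz/n)$ is nondecreasing, and runs from $0$ at $t=0$ to $z^\top\nabla\ell_n(\theta)$ at $t=1$. For almost every $z$, by Fubini's theorem, its own derivative is at least $\alpha\norm{z}_2^2$ at almost every $t\in(0,1)$. A nondecreasing function increases by at least the integral of its derivative.} for almost every $z$ with $\theta\in\Theta$,
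\begin{equation}\label{eq:growth}
\alpha\norm{z}_2^2\le z^\top\nabla\ell_n(\theta)\le\kappa\norm{z}_2\norm{\nabla\ell_n(\theta)}_K .
\end{equation}
So every $q_n$, and hence also $q$, lies almost everywhere below the integrable function $h(z)=(\sup g)\exp\{-\ep\alpha\norm{z}_2/(2\kappa M)\}$.

Draw one sequence $(W_k,U_k)$ of independent uniform points under the graph of $h$, and let
\[
\tau_n=\min\{k:U_k<q_n(W_k)\},\qquad \tau=\min\{k:U_k<q(W_k)\}.
\]
By Proposition \ref{prop:rej} we may take $Z_n=W_{\tau_n}$ and $Z=W_\tau$. Almost surely, $\tau$ is finite and $q_n(W_k)\to q(W_k)\ne U_k$ for every $k$. Hence there is a finite random $N$ such that, for $n\ge N$, each of the first $\tau$ points lies on the same side of $q_n$ as of $q$. Thus $\tau_n=\tau$ and $Z_n=Z$ for all $n\ge N$.

The total variation distance is therefore at most $\PP(N>n)\to0$. For the same reason, $\int q_n/\int q=\PP(\tau_n=1)/\PP(\tau=1)\to1$, so $f_n(z)\to f(z)$ wherever $q_n(z)\to q(z)$.

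For general $\Delta$, take $M>\Delta(\theta^*)$ in (B) and apply the argument above to $g\cdot\mathbf 1\{\Delta\le M\}$, which is bounded and agrees with $g$ near $\theta^*$. This conditions $\tilde\theta$ on an event of probability $p_n\to1$. It moves the law of $Z_n$ by at most $1-p_n$ in total variation and, for fixed $z$ and large $n$, divides $f_n(z)$ by $p_n$. Neither limit is affected.
\end{proof}

The two remaining proofs concern only the scope of (A) and (B), and are not used above.

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(i) For fixed $z$ and large $n$,
\[
\nabla\ell_n(\hat\theta+z/n)=\int_0^1n^{-1}\bH_n(\hat\theta+tz/n)\,z\,dt .
\]
By equicontinuity and Assumption 2, the integrand tends to $\Sigma^{-1}z$ uniformly in $t$.

(ii) The bounded case is immediate. In the other case, let $S=\{\theta\in\Theta:\norm{\theta-\theta^*}_2>1\}$. There is a $c>0$ such that $\norm{\theta-\hat\theta}_2\ge\norm{\theta-\theta^*}_2/2\ge c\,\Delta(\theta)$ on $S$ for large $n$. By \eqref{eq:growth}, the integral of $q_n$ over $\{z:\theta\in S\}$ is at most $n^d\nu(\Theta)\exp\{-\ep\alpha cn/(2\kappa)\}\to0$, while $\liminf\int q_n\ge\int q>0$ by Fatou's lemma. So $\PP(\tilde\theta\in S)\to0$, and $\Delta$ is bounded off $S$.
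\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Since $q_n(0)=g(\hat\theta)\to q(0)$, for almost every $z$ we have
\[
q_n(z)=q_n(0)\frac{f_n(z)}{f_n(0)}\to q(0)\frac{f(z)}{f(0)}=q(z),
\]
which is (A). By Fatou's lemma, $\liminf\PP(\norm{Z_n}_2\le r)\ge\PP(\norm{Z}_2\le r)$ for every $r$. Hence $\tilde\theta=\hat\theta+Z_n/n\to\theta^*$ in probability, and (B) holds with $M=\Delta(\theta^*)+1$.
\end{proof}

\end{document}
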